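\documentclass[authoryear,preprint,1p]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,bm}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\be}{\bm{e}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\ve}{\bm{\varepsilon}}
\newcommand{\mm}{\bm{m}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}
\title{Power of four tests in the Birnbaum--Saunders regression model:
an expansion with error $O(n^{-2})$ over all alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In Birnbaum--Saunders regressions, the likelihood ratio, Wald, score and gradient tests on a
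subset of the coefficients are known to have the same power, up to an error $O(n^{-1})$, under
Pitman alternatives. We obtain the term of order $n^{-1}$ of the four nonnull distribution
functions in closed form and prove that the remainder is $O(n^{-2})$. The bound is uniform over
all alternatives, local or not. For the score and gradient tests this uniformity requires a
condition on the model matrix, whose exponents we show to be sharp. When a single binary
covariate is tested in a model with intercept, the condition fails and the power of both tests
tends to zero as the effect grows. The expansion also yields a ranking of the size-corrected tests.
\end{abstract}
\begin{keyword}
Asymptotic expansion\sep Birnbaum--Saunders distribution\sep Gradient test\sep
Likelihood ratio test\sep Nonmonotonic power\sep Score test\sep Wald test.
\end{keyword}
\end{frontmatter}

\section{Introduction}

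The Birnbaum--Saunders ($\mathcal{BS}$) distribution \citep{BS69} is a standard model for
fatigue lifetimes. In the associated regression model of \cite{RN91}, the log-lifetimes satisfy
\begin{equation}\label{model}
y_i=\bm{x}_i^\top\bm{\beta}+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $\bm\beta\in\mathbb{R}^p$, $p<n$, and the variables $Z_i=(2/\alpha)\sinh(\varepsilon_i/2)$
are independent and standard normal. The shape parameter $\alpha>0$ is unknown.

Hypotheses on $\bm\beta$ may be tested with the likelihood ratio ($S_1$), Wald ($S_2$) or score
($S_3$) statistic, or with the gradient statistic ($S_4$) of \cite{Terrell02}. For a hypothesis
that fixes $r$ coefficients, \cite{LF11a} showed that, under Pitman alternatives,
\begin{equation}\label{LF}
\Pr(S_j\le x)=G_{r,\lambda}(x)+O(n^{-1}),\qquad j=1,2,3,4,
\end{equation}
where $G_{r,\lambda}$ is the noncentral chi-square distribution function. They started from the
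general expansions to order $n^{-1/2}$ of \cite{Hayakawa75}, \cite{HP80} and \cite{LF12}. Since
(\ref{LF}) does not separate the tests, they turned to simulation, and recommended the score and
gradient tests for their smaller size distortion.

Terms of order $n^{-1}$ are available for model (\ref{model}) under the null hypothesis. See
\cite{LFC10} for $S_1$ and \cite{LF11b} for $S_3$, and see \cite{VFL13} for a general null
expansion of $S_4$. Local power to order $n^{-1}$ is the subject of the general third-order
theory of tests; see \cite{KA83}, \cite{Amari85}, \cite{Mukerjee90} and, for composite hypotheses,
\cite{Kakizawa13,Kakizawa15}. That theory concerns Pitman alternatives and neglects terms
$o(n^{-1})$. It is also known from other models that local power can be a poor guide to power at
distant alternatives \citep{HD77,NS90}. We know of no study of this question for $\mathcal{BS}$
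regressions.

This paper strengthens (\ref{LF}) in both accuracy and range. We find the term of order $n^{-1}$
and prove that the remainder is $O(n^{-2})$ \emph{uniformly over all $\bm\beta\in\mathbb{R}^p$}.
The result holds for every $\alpha$, including the bimodal case $\alpha>2$, and refers to global
maximizers of the likelihood. For $S_1$ and $S_2$ it requires only that the leverages be
$O(n^{-1})$. For $S_3$ and $S_4$ the column space of the model matrix must also stay away from
certain vectors with entries $\pm1$. We determine the sharp exponents in this condition, and show
that the two tests can lose all their power without it.

The proof has a local and a global part. The local part uses conditioning on the residuals, as in
\cite{Fisher34}, and a parity argument in the spirit of \cite{BNH88}. The global part is a lower
bound for the radial derivative of minus the profile log-likelihood, which is not a convex function.

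Section~\ref{stats} sets up the statistics, and Section~\ref{main} states the expansion. In
Section~\ref{local} we compare the size-corrected tests. Section~\ref{distant} deals with the
failure of the score and gradient tests at distant alternatives, and Section~\ref{disc} contains a
discussion. The expansion is proved in two appendices.

\section{Test statistics in the $\mathcal{BS}$ regression model}\label{stats}

Let the model matrix $\bm X=(\bm X_1\ \bm X_2)$ have rank $p$, with blocks of $q\ge0$ and
$r=p-q\ge1$ columns. We test $\mathcal{H}_0:\bm\beta_2=\bm\beta_2^{(0)}$. Let $\cX$ and $\cX_1$ be
the column spaces of $\bm X$ and $\bm X_1$. Take an orthonormal basis $(\bm V\ \bm W)$ of $\cX$ such
that $\bm V$ spans $\cX_1$, and denote its rows by $\bm z_i^\top=(\bm v_i^\top,\bm w_i^\top)$.
Functions act on vectors coordinatewise, and $\av{\bm a}=n^{-1}\sum_i a_i$. A \emph{sign vector} is
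an element of $\{-1,1\}^n$. We write $c_\alpha=\Es(\mathrm{e}^{\pm\varepsilon_i})=1+\alpha^2/2$.

Put $a_k=\Es\{(1+\alpha^2Z_i^2/4)^{-k}\}$. Then $a_0=1$,
\[
a_1=\frac{\sqrt{2\pi}}{\alpha}\{1-\mathtt{erf}(\sqrt2/\alpha)\}\mathrm{e}^{2/\alpha^2},\qquad
2ka_{k+1}=(2k-1)a_k+\frac{4}{\alpha^2}(a_{k-1}-a_k),
\]
the recursion following by integration by parts. The information matrix for $\bm\beta$ is
$\psi\bm X^\top\bm X/4$, where $\psi=\psi(\alpha)=2+4/\alpha^2-a_1>1$.

For a residual vector $\be=\bm y-\bm X\bm\beta$, the log-likelihood is largest at
$\alpha^2=2\av{\cosh\be-1}$. Its value there is $-nF(\be)/2$ plus a constant, where
\[
F(\be)=\log\av{\cosh\be-1}-\av{\log(\cosh\be+1)}.
\]
Let $\wh\be$ minimize $F$ on $\bm y+\cX=\ve+\cX$, and let $\wt\be$ minimize it on
$\bm y-\bm X_2\bm\beta_2^{(0)}+\cX_1$. Any measurable choice of minimizers is allowed. Let
$\wh\alpha$ and $\wt\alpha$ be the corresponding estimates of $\alpha$, and let
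$\wt{\bm s}=n\nabla F(\wt\be)$, which is orthogonal to $\cX_1$. The statistics of \cite{LF11a} are
\begin{align*}
S_1&=n\{F(\wt\be)-F(\wh\be)\},&
S_2&=\tfrac14\psi(\wh\alpha)\|\bm W^\top(\wt\be-\wh\be)\|^2,\\
S_3&=\|\bm W^\top\wt{\bm s}\|^2/\psi(\wt\alpha),&
S_4&=\tfrac12\,\wt{\bm s}^\top(\wt\be-\wh\be).
\end{align*}

Two properties of $F$ explain the role of sign vectors. First, for fixed $n$ and
$\|\be\|_\infty\ge1$ we have $F(\be)\ge\|\be\|_\infty-\av{|\be|}-C_n$. Hence a sequence with
$\|\be\|\to\infty$ and $F(\be)$ bounded above has a subsequence along which
\begin{equation}\label{escape}
\be=\av{|\be|}\bs+O(1)\quad\text{for a fixed sign vector }\bs.
\end{equation}
Second, for any sign vector $\bs$, with $t_i=\sigma_ie_i$,
\begin{equation}\label{signder}
\bs^\top\nabla F(\be)=\frac{\av{1-\mathrm{e}^{-\bm t}}}{\av{\cosh\bm t-1}}
+\Bigl\langle\frac{2}{\mathrm{e}^{\bm t}+1}\Bigr\rangle .
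\end{equation}
This is positive when all $t_i>0$. An unbounded minimizing sequence can therefore be replaced by
a bounded one by subtracting multiples of $\bs$. Thus both minimizers exist whenever $\ve\notin\cX$.

\section{Nonnull distributions}\label{main}

The expansion involves $\alpha$ through $\psi$ and
\begin{gather*}
\mu=1+\frac{a_1}{\psi},\qquad \tau=\frac{2+a_1-a_2}{\psi},\qquad \nu=\mu+\frac1\psi-\mu^2,\qquad
\kappa=\frac{4\psi+6a_2}{\psi^2},\\
\phi=\frac{8+8a_1-7a_2-a_1^2}{\psi^2},\qquad
\omega_2=\frac{4/\alpha^2-a_1+2a_2-a_3}{\psi}.
\end{gather*}
The alternative enters through
$\bd=\frac12\psi^{1/2}\bm W^\top\bm X_2(\bm\beta_2-\bm\beta_2^{(0)})$ and $\lambda=\|\bd\|^2$.
Our convention is that $G_{m,\lambda}$ has mean $m+\lambda$. Define
\begin{gather*}
\bm N_v=\sum_i\|\bm v_i\|^2\bm w_i\bm w_i^\top,\qquad
\bm N_w=\sum_i\|\bm w_i\|^2\bm w_i\bm w_i^\top,\\
Q_0=\tr\bm N_w,\qquad Q_1=\bd^\top\bm N_w\bd,\qquad Q_2=\sum_i(\bm w_i^\top\bd)^4,\\
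U_k=\phi Q_k-\frac{2\tau^2r^{1-k}\lambda^k}{n}\ \ (k=0,1),\qquad
V_k=\phi Q_k-\frac{2\tau^2r^{2-k}\lambda^k}{n}\ \ (k=0,1,2),\\
\bm\Theta=-\frac\kappa2\bm N_w-\Bigl(\phi+\frac\kappa2\Bigr)\bm N_v
+\frac1n\Bigl(\mu\tau p+2\mu^2-\frac6\psi-2\omega_2\Bigr)\bm I .
\end{gather*}
The four tests are distinguished by the following constants.
\[
\begin{array}{c|cccc}
 & S_1 & S_2 & S_3 & S_4\\ \hline
\eta_j & 0 & -1 & 1 & 0\\
\kappa_j & \kappa/12 & 0 & \kappa/3 & \kappa/6\\
\mu_j & \mu^2/2 & 0 & \mu^2+\mu\tau & \mu^2
\end{array}
\]
Let $T$ be an indeterminate and $\Delta=T-1$. Define $b_j(T)=\sum_{k=0}^4b_{jk}T^k$ by
\begin{align}
b_1(T)={}&\frac{\kappa\Delta}{24}\{(1+3\Delta T)Q_2+6\Delta Q_1-3Q_0-6\tr\bm N_v\}
+\frac{\phi\Delta^2}{8}Q_2\nonumber\\
&-\frac\Delta4(2\phi+\kappa T)\bd^\top\bm N_v\bd
+\frac{r\Delta}{2n}\Bigl\{\frac{\mu^2(p+q-2)}{2}+2\mu\tau+\frac{8}{\alpha^2\psi}\Bigr\}\nonumber\\
&+\frac{\lambda\Delta}{2n}\Bigl\{T\Bigl(\mu^2q-\frac6\psi\Bigr)+\Delta(2\nu-\mu\tau r)\Bigr\}
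-\frac{\lambda^2\mu\Delta T}{4n}(\mu T+2\tau\Delta),\label{b1}\\[1ex]
b_j(T)={}&b_1(T)+\frac{\eta_j\Delta}{4}\{2\tr\bm\Theta+2T\bd^\top\bm\Theta\bd+TU_1-U_0
+\Delta(V_1+TV_2)\}\nonumber\\
&+\frac{\eta_j^2\Delta}{8}\{2TU_0+2T(1+2\Delta)U_1+\Delta(V_0+2TV_1+T^2V_2)\}\nonumber\\
&+\frac{(\kappa_j-\kappa_1)\Delta T}{2}(3Q_0+6TQ_1+T^2Q_2)\nonumber\\
&-\frac{(\mu_j-\mu_1)\Delta T}{2n}\{r(r+2)+2(r+2)\lambda T+\lambda^2T^2\}.\label{bj}
\end{align}

We assume that, for some constant $M\geq1$,
\begin{equation}\label{cond}
M^{-1}\le\alpha\le M,\qquad \max_i\|\bm z_i\|^2\le M^2/n.
\end{equation}
The $\|\bm z_i\|^2$ are the leverages. Under (\ref{cond}), $b_{jk}=O\{(1+\lambda^2)/n\}$.
The behavior of the score and gradient tests also depends on
\[
\vartheta=\inf\{D(\mm):\mm\in\cX,\ \|\bm W^\top\mm\|=\sqrt n\},\qquad
D(\mm)=\frac1n\sum_i\bigl||m_i|-\av{|\mm|}\bigr|.
\]
Taking $\mm\perp\cX_1$ shows that $\vartheta\le1$.

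\begin{theorem}\label{T1}
Fix $p$, $M$ and $\epsilon>0$. There are constants $C,c_0>0$, depending only on these, such that
under {\rm(\ref{cond})}
\begin{equation}\label{expansion}
\sup_{\bm\beta\in\mathbb{R}^p}\ \sup_{0\le x\le M}\
\Bigl|\Pr(S_j\le x)-G_{r,\lambda}(x)-\sum_{k=0}^4b_{jk}G_{r+2k,\lambda}(x)\Bigr|\le\frac{C}{n^2}
\end{equation}
holds for $j=1,2$, for $j=3$ if $\vartheta\ge n^{-1/4+\epsilon}$, and for $j=4$ if
$\vartheta\ge n^{-1/2+\epsilon}$. If the supremum is restricted to $\lambda\le c_0n$, the bound
holds for all four statistics with no condition on $\vartheta$.
\end{theorem}

The last assertion covers Pitman alternatives, and so contains (\ref{LF}). At $\bd=\bm0$ we have
$b_1(T)=b_{11}\Delta$, and $1+2b_{11}/r$ is the Bartlett factor of \citet[Section~4]{LFC10}.

We have \emph{$\vartheta=0$ if and only if $\cX\setminus\cX_1$ contains a sign vector}. Indeed,
$D$ vanishes on sign vectors. Conversely, on the orthant of $\bs$ the function $D$ agrees with a
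seminorm on $\cX$ whose kernel is $\cX\cap\mathbb{R}\bs$. If this kernel lies in $\cX_1$, the
seminorm dominates a multiple of $\|\bm W^\top\mm\|$. Replicating a design does not change
$\vartheta$, so for replicated designs with large $n$ the condition is simply the absence of such
a sign vector.

The condition also holds, almost surely for large $n$, if $\bm X_1$ contains the intercept and the
other covariates are independent draws from a bounded distribution with a density. To see this,
normalize the vector of slopes of $\mm$ to length one, so that $\|\bm W^\top\mm\|=O(\sqrt n)$.
Then $D(\mm)$ does not depend on the intercept once its absolute value exceeds a fixed bound. On
the remaining compact set, $D(\mm)$ converges uniformly to a positive continuous function. This
is the setting of the simulations of \cite{LF11a}.

\section{Power of the size-corrected tests}\label{local}

Fix a level $\gamma$ and let $x$ be the $1-\gamma$ quantile of $\chi^2_r$. Let $g_{m,\lambda}$ be
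the density of $G_{m,\lambda}$, and let $b^0_{jk}$ be $b_{jk}$ at $\bd=\bm0$. The size-corrected
test rejects when $S_j$ exceeds
\begin{equation}\label{crit}
x-\sum_kb^0_{jk}G_{r+2k,0}(x)/g_{r,0}(x),
\end{equation}
evaluated either at $\alpha$ or at $\wh\alpha$. Let $\Pi_j$ be its power and $\bar\Pi_j$ the average
of $\Pi_j$ over the sphere $\|\bd\|^2=\lambda$. Write $g_k=g_{r+2k,\lambda}(x)$ and
\[
\bar V=\frac{V_0+2U_0}{r(r+2)}=\frac{3\phi Q_0}{r(r+2)}-\frac{2\tau^2}{n},\qquad
x_*(\lambda)=\frac{V_0}{r\bar V}+\frac{\lambda g_2}{g_1}.
\]

\begin{theorem}\label{T2}
Under {\rm(\ref{cond})}, the corrected tests have null rejection probability $\gamma+O(n^{-2})$,
and $n\bar V\ge\phi-2\tau^2>0$. Uniformly over the alternatives covered by Theorem~\ref{T1},
\begin{align*}
\bar\Pi_2-\bar\Pi_1&=\tfrac14\lambda\bar Vg_1\{2x_*(\lambda)-3x\}+O(n^{-2}),\\
\bar\Pi_3-\bar\Pi_1&=\tfrac14\lambda\bar Vg_1\{x-2x_*(\lambda)\}+O(n^{-2}),\\
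\Pi_4-\Pi_1&=\frac{\kappa}{12}\Bigl[6\Bigl(Q_1-\frac{\lambda Q_0}{r}\Bigr)g_3
+\Bigl\{Q_2-\frac{3\lambda^2Q_0}{r(r+2)}\Bigr\}g_4\Bigr]+O(n^{-2}).
\end{align*}
In particular, $\bar\Pi_4-\bar\Pi_1=O(n^{-2})$. When $r=1$, all bars on $\Pi_j$ may be omitted.
\end{theorem}

\begin{proof}
By the last paragraph of \ref{appB}, the correction in (\ref{crit}) adds $g_0$ times itself to the
acceptance probability, up to $O(n^{-2})$. This gives the assertion on the size. We use the
identities
\[
G_{m,\lambda}-G_{m+2,\lambda}=2g_{m+2,\lambda},\qquad xg_k=(r+2k)g_{k+1}+\lambda g_{k+2}.
\]
By the first, a term $\Delta T^k/2$ in $b_j(T)$ contributes $g_{k+1}$ to the power. The terms free
of $\bd$ have $k\le1$. In those terms the size correction replaces $g_1$ and $g_2$ by
\[
g_1-\frac{xg_0}{r}=-\frac{\lambda g_2}{r},\qquad
g_2-\frac{x^2g_0}{r(r+2)}=-\frac{2\lambda g_3}{r}-\frac{\lambda^2g_4}{r(r+2)}.
\]
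The last line of (\ref{bj}) then contributes nothing, and the line before it gives $\Pi_4-\Pi_1$.

The averages of $Q_1$, $U_1$, $V_1$ and $\bd^\top\bm\Theta\bd$ over the sphere are $\lambda/r$
times $Q_0$, $U_0$, $V_0$ and $\tr\bm\Theta$. Those of $Q_2$ and $V_2$ are
$3\lambda^2Q_0/\{r(r+2)\}$ and $\lambda^2\bar V$. Thus the terms in $\bm\Theta$ and in
$\kappa_j-\kappa_1$ average to zero. The coefficients of $\eta_j$ and $\eta_j^2$ in
$\bar\Pi_j-\bar\Pi_1$ are, respectively,
\begin{gather*}
\frac{\lambda U_0g_2}{r}+\frac{\lambda V_0(g_2-g_1)}{2r}+\frac{\lambda^2\bar V(g_3-g_2)}{2}
=\frac{\lambda\bar Vg_1}{2}\{x-x_*(\lambda)\},\\
-\frac{\lambda\bar V}{4}\{(r+2)g_2+\lambda g_3\}=-\frac{\lambda\bar Vxg_1}{4}.
\end{gather*}
For $r=1$ no averaging is needed, since the expansion is even in $\bd$. Finally,
$Q_0\ge r^2/n$ gives $n\bar V\ge\phi-2\tau^2$. In the notation of (\ref{moments}) below,
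$\phi-2\tau^2$ is the residual variance of $\rho_2$ after linear regression on $Z_i^2$. It is
positive because $\rho_2$ is not an affine function of $Z_i^2$.
\end{proof}

The function $x_*(\lambda)$ increases to infinity, because $\lambda g_2/g_1$ is twice the mean of
the distribution on $\{0,1,\ldots\}$ with weights proportional to
$(\lambda x/4)^l/\{l!\,\Gamma(r/2+1+l)\}$. To order $n^{-1}$, the largest average power belongs to
the score test if $x_*<x/2$, to the likelihood ratio and gradient tests if $x/2<x_*<3x/2$, and to
the Wald test if $x_*>3x/2$. Since $n\bar V$ is bounded below, the order $n^{-1}$ of the power
differences is exact for every design and every $\alpha$.

For $r=1$ we have $x_*=\sqrt{\lambda x}\coth\sqrt{\lambda x}$. At the 5\% level the ranking changes
at $|\delta|\approx0.93$ and $|\delta|\approx2.94$, where the power is about 15\% and 84\%. This
pattern is the one known for curved exponential families \citep{KA83,Amari85}. As $\alpha\to0$ we
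have $\phi\sim\alpha^4/2$, so the factor $\bar V$ is small for the usual values of $\alpha$. This
agrees with the overlapping power curves reported by \cite{LF11a} for $\alpha=0.5$.

\section{Power at distant alternatives}\label{distant}

The approximation in (\ref{expansion}) tends to zero as $\lambda\to\infty$. The next theorem
therefore shows that the conditions on $\vartheta$ cannot be dropped, and that the exponents $1/4$
and $1/2$ cannot be increased.

\begin{theorem}\label{T3}
Fix $\alpha>0$ and $x>0$.
\begin{enumerate}
\item[\rm(a)] Let $\bs\in\cX\setminus\cX_1$ be a sign vector, and let
$\bm X\bm\beta-\bm X_2\bm\beta_2^{(0)}=L\bs$. If $r=1$, then for every $n>p$ both $S_3$ and $S_4$
tend to zero almost surely as $L\to\infty$. For any $r$, under {\rm(\ref{cond})}, there is $c>0$
such that $\liminf_{L\to\infty}\Pr(S_j\le x)\ge c$ for $j=3,4$ and all large $n$.
\item[\rm(b)] Let $p=r=1$, let $n$ be even, and let $x_i=1+(-1)^i\vartheta_0$, so that
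$\vartheta=\vartheta_0/\sqrt{1+\vartheta_0^2}$. Take $\beta-\beta^{(0)}=2\log n$ and $\epsilon>0$.
As $n\to\infty$, $S_3\to0$ in probability if $0\le\vartheta_0\le n^{-1/4-\epsilon}$, and $S_4\to0$
in probability if $0\le\vartheta_0\le n^{-1/2-\epsilon}$.
\item[\rm(c)] Consider the test of equal medians in two samples whose proportions tend to
$f\in(0,1)$ and $1-f$. If $n$ and the ratio $R$ of the median lifetimes both tend to infinity, then
\[
S_3=\frac{(c_\alpha+c_\alpha^{-1})^2}{2f(1-f)}\,\frac nR\,\{1+o_p(1)\},\qquad
S_4=\frac{c_\alpha+c_\alpha^{-1}}{2}\,\frac{n\log R}{\sqrt R}\,\{1+o_p(1)\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For large $n$ we use the following fact from \ref{appB}. The coordinates of $\ve-\wh\be$ in
$\cX$ are, up to $o_p(1)$, normalized sums of independent centered variables.

(a) Fix $\ve\notin\cX$ and put $\cX'=\cX_1+\mathbb{R}\bs$. As $L\to\infty$, $\wh\be$ stays bounded,
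$F(\wt\be)\le F(\ve+L\bs)=O(1)$, and the distance from $\wt\be$ to $\cX_1$ diverges. By
(\ref{escape}), every sequence of values of $L$ has a subsequence along which $\wh\be$ and
$\wt\be-L'\bs'$ converge, where $L'=\av{|\wt\be|}\to\infty$ and $\bs'$ is a sign vector.
Necessarily $\bs'\in\cX'\setminus\cX_1$, and the limit of $\wt\be-L'\bs'$ lies in $\ve+\cX'$.
The formula for $\nabla F$ then gives $\wt{\bm s}\to\bm s(\mm)$ for some $\mm\in\cX'$, where
\[
s_i(\mm)=\sigma_i'\{c_\alpha^{-1}\mathrm{e}^{\sigma_i'(\varepsilon_i+m_i)}-1\}.
\]
Here the normalizing constant has been absorbed in $\mm$ as a multiple of $\bs'$. By
(\ref{signder}), $L'\bs'^\top\wt{\bm s}\to0$. Hence $\bm s(\mm)\perp\cX'$, and
\[
\limsup S_3\le\|\bm W^\top\bm s(\mm)\|^2,\qquad
\lim|S_4|\le\tfrac12\lim\|\ve-\wh\be\|\,\|\bm W^\top\bm s(\mm)\|.
\]
If $r=1$, then $\cX'=\cX$ and both bounds vanish.

For general $r$, note that $\bm s(\cdot)$ is the gradient of a strictly convex function, which
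$\mm$ minimizes on $\cX'$. As $n\to\infty$, the Hessian of this function on $\cX$ tends in
probability to the identity, uniformly on bounded sets. Thus, with probability tending to one,
$\|\bm W^\top\bm s(\mm)\|\le5\|\sum_is_i(\bm0)\bm z_i\|$ whenever the last norm is at most one.
There are at most $2^p$ sign vectors $\bs'$ in $\cX$. By Lyapunov's theorem, the corresponding
vectors $\sum_is_i(\bm0)\bm z_i$ and the coordinates of $\ve-\wh\be$ converge jointly, along
subsequences, to a centered Gaussian law. Such a law gives positive mass to every neighborhood of
the origin. Fatou's lemma completes the proof.

(b) Put $L=2\log n$ and $\bm x=(x_1,\ldots,x_n)^\top$. Here $\wt\be=\ve+L\bm x$, and all its
coordinates exceed $\frac32\log n$ with probability tending to one. Therefore
\[
\bm x^\top\wt{\bm s}
=n\vartheta_0\frac{\sum_i(-1)^i\mathrm{e}^{\wt e_i}}{\sum_i\mathrm{e}^{\wt e_i}}+O_p(n^{-1/2})
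=O_p(n\vartheta_0^2L+\sqrt n\,\vartheta_0+n^{-1/2}).
\]
Now use $S_3\le(\bm x^\top\wt{\bm s})^2/n$ and $S_4=\frac12\{L+o_p(1)\}\bm x^\top\wt{\bm s}$.

(c) Let $\bs$ code the two groups and put $L=\frac12\log R$. Then $\wt\be=\ve+L\bs+b\bm1$ for some
$b$. Bounding $\av{\cosh\wt\be}$ below by the contribution of one group, we obtain
\[
\min(f,1-f)\min(L,|b|)-O_p(1)\le F(\wt\be)\le F(\ve+L\bs)=O_p(1).
\]
So $b=O_p(1)$, and the equation $\bm1^\top\wt{\bm s}=0$ becomes
\[
\frac{f\mathrm{e}^b-(1-f)\mathrm{e}^{-b}}{f\mathrm{e}^b+(1-f)\mathrm{e}^{-b}}=2f-1+o_p(1).
\]
Hence $b=o_p(1)$, and (\ref{signder}) gives
$\bs^\top\wt{\bm s}=2n(c_\alpha+c_\alpha^{-1})\mathrm{e}^{-L}\{1+o_p(1)\}$. Finally,
$S_3=(\bs^\top\wt{\bm s})^2/[n\{1-\av{\bs}^2\}\psi(\wt\alpha)]$ with $\psi(\wt\alpha)\to2$, and
$S_4=\frac12\{L+o_p(1)\}\bs^\top\wt{\bm s}$.
\end{proof}

Part (a) applies whenever the model has an intercept and a binary covariate is among those
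tested. Part (c) locates the loss of power. For two large samples of equal size, with
$\alpha=0.5$ and a 5\% level, the power of the score test falls from one to zero as $R$ crosses
about $2.1n$. For the gradient test this happens when $R$ is of order $(n\log n)^2$.

\section{Discussion}\label{disc}

The four tests, which (\ref{LF}) leaves tied, can now be compared over the whole range of
alternatives. After size correction, the Wald and score tests differ from the likelihood ratio
test at order $n^{-1}$, and the sign of the difference depends on the distance to the null
hypothesis. For one coefficient, the gradient and likelihood ratio tests agree up to $O(n^{-2})$
wherever Theorem~\ref{T1} applies.

The large differences arise far from the null hypothesis. With continuous covariates, our results
are consistent with the recommendation of the score and gradient tests by \cite{LF11a}. With a
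factor under test, these two tests can miss a very large effect, whatever positive critical value
is used. In that case we would choose the Bartlett-corrected likelihood ratio test.

Our bounds keep $p$ fixed and the critical value bounded. We have not considered tests on
$\alpha$, nor computed the term of order $n^{-2}$.

\appendix

\section{Global behavior of the likelihood}\label{appA}

From now on $c$ and $C$ are positive constants depending only on $p$, $M$ and $\epsilon$. We may
assume that $n$ is large, since the left side of (\ref{expansion}) is bounded. Put $B=(\log n)^2$.
A quantity is \emph{negligible} if it is $O(n^{-l})$ for every $l$. By (\ref{cond}),
$\|\mm\|_\infty\le M\av{\mm^2}^{1/2}$ for $\mm\in\cX$.

Since $\mathrm{e}^{|\varepsilon_i|}\le2+\alpha^2Z_i^2$, outside an event of negligible probability
we have $\max_i\mathrm{e}^{|\varepsilon_i|}\le B$ and $\av{\mathrm{e}^{2|\ve|}}\le C$. For a fixed
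vector $\bm a$ and functions with $|f_i(e)|\le\mathrm{e}^{|e|}$, Bernstein's inequality gives
\begin{equation}\label{bern}
\Pr\Bigl[\Bigl|\sum_ia_i\{f_i(\varepsilon_i)-\Es f_i(\varepsilon_i)\}\Bigr|>B\|\bm a\|\Bigr]
\le2\mathrm{e}^{-cB}.
\end{equation}
We may therefore use (\ref{bern}) for $n^C$ choices at once. These choices will be the $O(n^p)$
sign patterns of vectors in $\cX$, and grids of mesh $n^{-5}$ in balls of radius $n^2$ and dimension
at most $p$. The sums concerned have Lipschitz constants $O(n^2)$, so the bounds extend from the
grids to the balls with an additional error $O(n^{-3})$.

For $\mm\in\cX$ write $u_i=|m_i|$, $\bar u=\av{\bm u}$, $d_i=u_i-\bar u$ and
$\Phi(\mm)=\sum_i\min(d_i^2,|d_i|)$. By Jensen's inequality,
\begin{equation}\label{PhiD}
nD^2/(1+D)\le\Phi\le nD.
\end{equation}

\begin{lemma}\label{L1}
There is $C_0$ such that the following holds outside an event of negligible probability. Let
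$\be\in\ve+\cX$ and $\mm\in\cX$ be any vectors with $\|\be-\ve\|\le B^2$ and
$\|\mm\|\ge C_0(B+\|\be-\ve\|)$. Put $\Gamma(\mm)=\mm^\top\nabla F(\be+\mm)$ and $U=\|\mm\|_\infty$.
Then
\begin{enumerate}
\item[\rm(i)] $\Gamma(\mm)\ge\frac14\av{\mm^2}\mathrm{e}^{-2U}$ if $U\le\frac1{10}\log n$;
\item[\rm(ii)] $\Gamma(\mm)\ge\Phi(\mm)/(nB)$ if $U\ge\frac1{10}\log n$ and $\Phi(\mm)\ge B^9$;
\item[\rm(iii)] $F(\be+\mm)-F(\be)\ge c\min(\av{\mm^2},1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_i$ be the sign of $m_i$, with $\sigma_i=1$ if $m_i=0$, and put $t_i=u_i+\sigma_ie_i$. Then
\begin{equation}\label{Gamma}
\Gamma=\frac{\av{\bm u\sinh\bm t}}{\av{\cosh\bm t-1}}-\av{\bm u\tanh(\bm t/2)}.
\end{equation}

(i) Let $\bar\Gamma$ be obtained by taking $\be=\ve$ and replacing the three averages by their
expectations. By the symmetry of $\varepsilon_i$, for $u\ge0$,
\[
\Es\tanh\frac{u+\varepsilon_i}{2}=\Es\frac{\sinh u}{\cosh u+\cosh\varepsilon_i}\le\tanh\frac u2.
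\]
The first term of $\bar\Gamma$ is $\av{c_\alpha\bm u\sinh\bm u}/\av{c_\alpha\cosh\bm u-1}$. It is
at least the average of $u_i\tanh u_i$ with weights $c_\alpha\cosh u_i-1$. The values and the
weights both increase with $u_i$, so Chebyshev's sum inequality gives
\[
\bar\Gamma\ge\av{\bm u\{\tanh\bm u-\tanh(\bm u/2)\}}
=\Bigl\langle\frac{\bm u\tanh(\bm u/2)}{\cosh\bm u}\Bigr\rangle
\ge\tfrac12\av{\mm^2}\mathrm{e}^{-2U}.
\]
Put $\varpi=(B+\|\be-\ve\|)/\sqrt n$. Apply (\ref{bern}) to
$\sum\bm z_i\sinh(\varepsilon_i+m_i)$, $\sum\bm z_i\tanh\{(\varepsilon_i+m_i)/2\}$ and
$\sum\cosh(\varepsilon_i+m_i)$, and pass from $\ve$ to $\be$ by the mean value theorem. The
denominator in (\ref{Gamma}) is within $C\varpi\mathrm{e}^U=o(1)$ of its counterpart in
$\bar\Gamma$, which is at least $\alpha^2/2$. The other two averages are within
$C\varpi\av{\mm^2}^{1/2}\mathrm{e}^U$ of theirs. Thus, for all $\mm\in\cX$ with $U\le\frac1{10}\log n$,
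\begin{equation}\label{near}
\Gamma\ge\tfrac12\av{\mm^2}\mathrm{e}^{-2U}-C\varpi\av{\mm^2}^{1/2}\mathrm{e}^{2U}.
\end{equation}
If $U\le1$, (i) follows by taking $C_0$ large. If $U>1$, it follows from
$\av{\mm^2}^{1/2}\ge1/M$ and $\varpi\mathrm{e}^{4U}\le2B^2n^{-1/10}$.

(ii) Now $\bar u\ge\av{\mm^2}/U\ge U/M^2\ge c\log n$. Put
$\xi_i=\mathrm{e}^{\sigma_ie_i}\in[1/(2B),2B]$, and consider the convex function
$\Lambda(\theta)=\log\sum_i\xi_i\mathrm{e}^{\theta d_i}$. We claim that
\begin{equation}\label{claim}
\Lambda'(1)\ge\Lambda(1)-\Lambda(0)\ge c\Phi/(n\log n).
\end{equation}
If $D\ge8\log n$, then $\max_id_i\ge D/2$ gives
$\Lambda(1)-\Lambda(0)\ge D/2-\log(4nB^2)\ge D/4$, which suffices by (\ref{PhiD}).

Suppose $D<8\log n$. Put $A=\log(4c_\alpha B)$ and $f(d)=\mathrm{e}^{\min(d,A)}-1$. Then
\begin{gather*}
\xi_i(\mathrm{e}^{d}-1)\ge\xi_if(d)+2c_\alpha(d-A)_+,\qquad \|f(\bm d)\|\le CB\sqrt\Phi,\\
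f(d)+2(d-A)_+-d\ge\tfrac13\min(d^2,|d|).
\end{gather*}
For each sign pattern, $\bm d$ lies in a ball of radius $8n\log n$ in a subspace of dimension at
most $p$. By (\ref{bern}) and $|\xi_i-\mathrm{e}^{\sigma_i\varepsilon_i}|\le2B|e_i-\varepsilon_i|$,
we have $|\sum(\xi_i-c_\alpha)f(d_i)|\le3B^3\|f(\bm d)\|+1$. Since $\sum d_i=0$ and $\Phi\ge B^9$,
\[
\sum_i\xi_i(\mathrm{e}^{d_i}-1)\ge\Phi/3-CB^4\sqrt\Phi-1\ge\Phi/4.
\]
As $\sum\xi_i\le Cn$, we get $\Lambda(1)-\Lambda(0)\ge\log(1+c\Phi/n)$. This proves (\ref{claim}),
because $\Phi/n\le8\log n$.

By (\ref{Gamma}), $\Gamma\sum(\cosh t_i-1)$ is at least
\[
\sum_i\{u_i\sinh t_i-\bar u(\cosh t_i-1)\}
=\frac12\sum_id_i\mathrm{e}^{t_i}+\frac12\sum_id_i\mathrm{e}^{-t_i}
+\sum_iu_i(1-\mathrm{e}^{-t_i}).
\]
The first term on the right equals $\frac12\Lambda'(1)\sum\mathrm{e}^{t_i}$. The third is at least
$n(\bar u-C)\geq n$. In the second, each index with $u_i\ge\bar u/2$ contributes at least
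$-B\bar u\,\mathrm{e}^{-\bar u/2}\ge-1$. The other indices have $|d_i|\ge1$, and together they
contribute at least $-B\Phi$. Also $\sum\mathrm{e}^{t_i}\ge n\mathrm{e}^{\bar u}/(2B)$ by Jensen's
inequality, so that $\sum(\cosh t_i-1)\le\sum\mathrm{e}^{t_i}$. Consequently
\[
\Gamma\ge\tfrac12\Lambda'(1)-2B^2\mathrm{e}^{-\bar u}\Phi/n\ge\Phi/(nB).
\]

(iii) For $U\le1$, use (\ref{near}) in
$F(\be+\mm)-F(\be)=\int_0^1\Gamma(\theta\mm)\,\mathrm{d}\theta/\theta$, and enlarge $C_0$ if
necessary. For $1\le U\le\frac1{10}\log n$, $F$ increases along the ray by (i).

For larger $U$, minimize $F(\be+\theta\mm)$ over $(\log n)/(10U)\le\theta\le1$. If the minimum is
at the left endpoint, we are done. Otherwise rename the minimizing vector $\mm$. Then
$\Gamma(\mm)\le0$, so $\Phi<B^9$ by (ii), and $BD=o(1)$ by (\ref{PhiD}). By (\ref{bern}),
$\av{\bm\xi}=c_\alpha+o(1)$ and $\av{\bm t}=\bar u+o(1)$. Hence
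\[
\av{\mathrm{e}^{\bm t}}\ge\mathrm{e}^{\bar u}\av{\bm\xi(1+\bm d)}
\ge\mathrm{e}^{\bar u}\{c_\alpha-o(1)\},\qquad
\av{\mathrm{e}^{-\bm t}}\le2B(\mathrm{e}^{-\bar u/2}+\Phi/n)=o(1).
\]
Since $\log(\cosh t+1)\le t-\log2+2\mathrm{e}^{-t}$, it follows that
$F(\be+\mm)\ge\log c_\alpha-o(1)$. On the other hand, $F(\be)\le\log\{(c_\alpha-1)/2\}+o(1)$.
The difference is at least $\log2-o(1)$.
\end{proof}

\begin{lemma}\label{L2}
There is $c_1>0$ with the following property. On the event of Lemma~\ref{L1},
$\|\wh\be-\ve\|\le C_0B$. Let $\wt\be=\wh\be+\mm$ minimize $F$ on any coset of $\cX_1$ contained in
$\ve+\cX$, and put $\varrho=\|\bm W^\top\mm\|$. If $\varrho\le c_1\sqrt n$, then
$\|\mm\|\le C(\varrho+B)$. Moreover, $S_j>2M$ if $B^2\le\varrho\le c_1\sqrt n$. The same is true for
$\varrho>c_1\sqrt n$, provided for $j=3,4$ that $\vartheta$ satisfies the condition of Theorem~\ref{T1}.
\end{lemma}

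\begin{proof}
The first assertion is (iii) with $\be=\ve$. From now on apply Lemma~\ref{L1} with $\be=\wh\be$.
If $\varrho\le c_1\sqrt n$, Taylor's formula at $\wh\be$ gives
\[
F(\wt\be)\le F(\wh\be+\bm W\bm W^\top\mm)\le F(\wh\be)+C\varrho^2/n.
\]
For small $c_1$, (iii) then yields $\|\mm\|\le C(\varrho+B)$.

Let $\varrho\ge B^2$. Then $S_1\ge cB^4$ by (iii), and $S_2\ge B^4/4$. We have
$\wt\alpha^2\ge2\mathrm{e}^{F(\wt\be)}\ge2\mathrm{e}^{F(\wh\be)}\ge c$, so $\psi(\wt\alpha)\le C$.
The Cauchy--Schwarz inequality gives $S_3\ge c(S_4/\varrho)^2$. It remains to bound
$S_4=n\Gamma(\mm)/2$ from below.

If $\varrho\le c_1\sqrt n$, then $U\le C$ and (i) gives $S_4\ge c\varrho^2$. If
$\varrho>c_1\sqrt n$ and $U\le\frac1{10}\log n$, it gives $S_4\ge c\varrho^2n^{-1/5}$. In both cases
$S_4$ and $S_4/\varrho$ tend to infinity uniformly. In the remaining case,
$D\ge\vartheta\varrho/\sqrt n\ge c_1\vartheta$, and (\ref{PhiD}) gives
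$\Phi\ge c\sqrt n\,\vartheta^2\varrho\ge cn\vartheta^2\ge B^9$. By (ii),
\[
S_4\ge cn\vartheta^2/B,\qquad S_4/\varrho\ge c\sqrt n\,\vartheta^2/B.
\]
These bounds tend to infinity under the conditions for $j=4$ and $j=3$, respectively.
\end{proof}

\section{Proof of Theorem~\ref{T1}}\label{appB}

\paragraph{Step 1: conditioning}
Put $h=n^{-1/2}$, $k(e)=(\cosh e-1)/\alpha^2$ and $\rho(e)=k(e)-\log\cosh(e/2)$. The density of
$\varepsilon_i$ is proportional to $\mathrm{e}^{-\rho}$. For $\bm b\in\mathbb{R}^p$ let
\begin{gather*}
e_i(\bm b)=\varepsilon_i+(4n/\psi)^{1/2}\bm z_i^\top\bm b,\qquad
\cA(\bm b)=\av{\rho(\be(\bm b))},\qquad \zeta(\bm b)=2\av{k(\be(\bm b))}-1,\\
P=\cA+\tfrac12\{\log(1+\zeta)-\zeta\}.
\end{gather*}
Then $P(\bm b)=F(\be(\bm b))/2$ plus a constant. Let $\wh{\bm b}$ minimize $P$, and put
\[
\mathcal{L}(\bm t)=h^{-2}\Bigl\{\min_{\bm b_1}P(\bm b_1,\wh{\bm b}_2+h\bm t)-P(\wh{\bm b})\Bigr\},
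\qquad \omega(\zeta)=\psi(\alpha\sqrt{1+\zeta})/\psi(\alpha).
\]
Let $\wh\zeta$ and $\wt\zeta=\wt\zeta(\bm t)$ be the values of $\zeta$ at the unrestricted and
restricted minimizers.

Given the coset $\ve+\cX$, the error vector is distributed as $\be(\wh{\bm b}+h\bm u)$, where
$\bm u=(\bm u_1,\bm u_2)$ has density proportional to $\mathrm{e}^{-\mathcal{M}(\bm u)}$ and
$\mathcal{M}(\bm u)=h^{-2}\{\cA(\wh{\bm b}+h\bm u)-\cA(\wh{\bm b})\}$. For that error vector, with
$\bm t=\bm u_2+\bd$,
\begin{equation}\label{St}
S_1=2\mathcal{L},\quad S_2=\omega(\wh\zeta)\|\bm t\|^2,\quad
S_3=\|\nabla\mathcal{L}\|^2/\omega(\wt\zeta),\quad S_4=\bm t^\top\nabla\mathcal{L}.
\end{equation}
Thus $\Pr(S_j\le x)=\Es\Psi$, where $\Psi$ is the probability of $\{S_j(\bm u_2+\bd)\le x\}$ under
this density.

Work on the event of Lemma~\ref{L1}. We have $\cA\ge P$ and
$\cA(\wh{\bm b})-P(\wh{\bm b})\le CB^2/n$. So Lemma~\ref{L1}(iii) gives
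$\mathcal{M}(\bm u)\ge c\min(\|\bm u\|^2,n)$ for $\|\bm u\|\ge B^2/4$. Also
$\cA(\bm b)\ge c\|\bm b\|-C$, because $\rho(e)\ge|e|-C$. Hence the integral of
$\mathrm{e}^{-\mathcal{M}}$ over $\|\bm u\|\ge B^2/4$ is negligible.

By Lemma~\ref{L2}, where $\varrho=2\psi^{-1/2}\|\bm t\|$, the set $\{S_j\le x\}$ lies in
$\|\bm t\|\le CB^2$. For such $\bm t$, all minimizers lie in $\|\bm b\|\le CB^2h$. If no condition is
placed on $\vartheta$, the set may have a further part in $\varrho>c_1\sqrt n$. That part has
negligible mass when $\lambda\le c_0n$ and $c_0$ is small. It remains to study the local problem.

\paragraph{Step 2: the remainder}
Write $(\cA,\zeta)=(\bar\cA,\bar\zeta)+hY$, where bars denote expectations. The functions
$\bar\cA$ and $\bar\zeta$ are even and have bounded derivatives on the unit ball, with
$\nabla^2\bar\cA(\bm0)=\bm I$ and $\bar\zeta(\bm0)=0$. Let $\|Y\|$ be the $C^{20}$ norm on that
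ball. All derivatives of $\rho$ and $k$ are $O(\mathrm{e}^{|e|})$. So every moment of $\|Y\|$ is
bounded, by the inequalities of Sobolev and Rosenthal, and by (\ref{bern}) we may assume
$\|Y\|\le CB$.

Hold $\bar\cA$, $\bar\zeta$ and $Y$ fixed, and let $h$ vary in $[-n^{-1/2},n^{-1/2}]$. Call a
function of $h$ and $\bm u$, $\|\bm u\|\le CB^2$, \emph{regular} if it has two properties. Its
derivatives of the orders used below are bounded by $C(1+\|Y\|+\|\bm u\|)^C$. Its Taylor
coefficients at $h=0$ are polynomials, with bounded coefficients, in $\bm u$ and the derivatives of
$Y$ at $\bm0$. A regular function multiplied by $h$ is uniformly $o(1)$.

By Taylor's formula with integral remainder, $h^{-2}\{\cA(h\bm u)-\cA(\bm0)\}$ and
$h^{-2}\{P(h\bm u)-P(\bm0)\}$ are regular. At $h=0$ both equal
$\|\bm u\|^2/2+\bm\xi^\top\bm u$, where now $\bm\xi=\nabla Y_1(\bm0)$. Their Hessians are therefore
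$\bm I+o(1)$, and the minimizers are unique. By the implicit function theorem, $\wh{\bm b}/h$,
$\mathcal{M}(\bm u)$, $\mathcal{L}(\bm t)$ and $S_j(\bm t)$ are regular. At $h=0$ they equal
$-\bm\xi$, $\|\bm u\|^2/2$, $\|\bm t\|^2/2$ and $\|\bm t\|^2$.

Each $S_j$ vanishes to second order at $\bm t=\bm0$. Along any ray, therefore, $\sqrt{S_j}$ is a
regular function of the radius with derivative $1+o(1)$. So $\{S_j\le x\}$ is a bounded star-shaped
set, whose radius is regular and equals $\sqrt x$ at $h=0$.

For $\|\bd\|\le B^2/2$, restrict the integrals that define $\Psi$ to
$\|\bm u_1\|,\|\bm u_2\|\le B^2$. Use polar coordinates for $\bm t$ in the numerator, and
differentiate four times in $h$. On this domain $\mathcal{M}=\|\bm u\|^2/2+o(1)$. Powers of
$\bm u$, and hence of $\bd$, are absorbed by the Gaussian factor. Up to negligible terms we obtain
\[
\Psi=\sum_{l=0}^3h^l\Psi_l(Y)+O\{h^4(1+\|Y\|)^C\},
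\]
uniformly in $\bd$ and $x\le M$. Here $\Psi_0=G_{r,\lambda}(x)$, and each $\Psi_l$ is a polynomial
with bounded coefficients in the derivatives of $Y$ at $\bm0$. The coefficients are Gaussian
integrals, from which the truncation can be removed at negligible cost. For $\|\bd\|>B^2/2$ the
formula remains true, because $\Psi$ and these coefficients are negligible.

The local problem is unchanged by $(h,Y,\bd)\mapsto(-h,-Y,-\bd)$. Since $\bar\cA$ and $\bar\zeta$
are even, it is also unchanged by $(Y,\bd)\mapsto(Y^\flat,-\bd)$, where $Y^\flat(\bm b)=Y(-\bm b)$.
Hence $\Psi_l(Y)=(-1)^l\Psi_l(-Y^\flat)$. Now $Y^\flat$ arises from $\ve\mapsto-\ve$, so it has the
same law as $Y$. It follows that only monomials of odd degree contribute to $\Es\Psi_3$. Such a
monomial is a product of an odd number of normalized sums of independent centered variables, so
its expectation is $O(n^{-1/2})$. Therefore
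\begin{equation}\label{rem}
\Pr(S_j\le x)=G_{r,\lambda}(x)+\Es(h\Psi_1+h^2\Psi_2)+O(n^{-2}).
\end{equation}

\paragraph{Step 3: expansions of the density and the statistics}
Let $\rho_l$ and $k_l$ be the $l$th derivatives of $\rho$ and $k$ at $\varepsilon_i$, multiplied by
$(4/\psi)^{l/2}$. With $\Upsilon=(1+\alpha^2Z_i^2/4)^{-1}$, we have at $\varepsilon_i$
\begin{gather*}
k=Z_i^2/2,\qquad (k')^2=k(k+2\alpha^{-2}),\qquad k''=k+\alpha^{-2},\\
\rho''=k''-\Upsilon/4,\qquad \rho''''=\rho''+3\Upsilon^2/8.
\end{gather*}
Integration by parts gives $\Cov(Z_i^2,\Upsilon)=2(a_2-a_1)$ and
\begin{equation}\label{moments}
\begin{gathered}
\Es\rho_1^2=\Es\rho_2=1,\qquad \Es\rho_1\rho_3=\Es\rho_4=\kappa,\qquad
\operatorname{Var}\rho_2=\phi,\qquad \Cov(\rho_2,k)=\tau,\\
\Es k_1\rho_1=\Es k_2=\mu,\qquad \Es k_1^2=\mu^2+\nu,\qquad \Cov(k_2,k)=2/\psi.
\end{gathered}
\end{equation}
Expanding the expectation that defines $a_1$ gives
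$\omega(\zeta)=1-(\mu-\tau)\zeta+\omega_2\zeta^2+O(\zeta^3)$.

Call a term \emph{odd} if its random coefficient changes sign under $\ve\mapsto-\ve$. An odd term
of order $h^2$ enters $h^2\Psi_2$ linearly, so it does not affect (\ref{rem}). We write $\doteq$
for equality up to such terms and terms of order $h^3$. We have $\bm\xi=\sum\rho_1\bm z_i$. Put
$\zeta_0=\zeta(\bm0)$ and
\[
\bm k=\sum_i(k_1-\mu\rho_1)\bm z_i,\qquad \bm H=\sum_i(\rho_2-1)\bm z_i\bm z_i^\top,\qquad
\bm H'=\sum_i(k_2-\mu)\bm z_i\bm z_i^\top.
\]
The vectors $\bm\xi$ and $\bm k$ are odd, of order one and uncorrelated, with covariance matrices
$\bm I$ and $\nu\bm I$. The quantities $\zeta_0$, $\bm H$ and $\bm H'$ are centered and of order $h$.
Since $\wh{\bm b}=-h\bm\xi+O(h^2)$,
\begin{align*}
\wh\zeta&\doteq\zeta_0-(2\bm k^\top\bm\xi+\mu\|\bm\xi\|^2)/n,\\
\wh{\bm H}:=\nabla^2\cA(\wh{\bm b})-\bm I&\doteq\bm H
+\sum_i\{\tfrac12\kappa(\bm z_i^\top\bm\xi)^2-\rho_3\bm z_i^\top\bm\xi\}\bm z_i\bm z_i^\top.
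\end{align*}

Let $\mathcal{K}(\bm u)=n\{\zeta(\wh{\bm b}+h\bm u)-\wh\zeta\}/2$. Up to $O(h^2)$ and an odd linear
term of order $h$, it equals $\bm k^\top\bm u+\frac12\bm u^\top(\mu\bm I+\bm H')\bm u$. By the
definition of $P$,
\[
h^{-2}\{P(\wh{\bm b}+h\bm u)-P(\wh{\bm b})\}\doteq
\mathcal{M}(\bm u)-(\wh\zeta-\zeta_0^2)\mathcal{K}(\bm u)-\mathcal{K}(\bm u)^2/n .
\]
The left side has no linear term, so
\[
\mathcal{M}(\bm u)\doteq\zeta_0\bm k^\top\bm u+\frac12\bm u^\top(\bm I+\wh{\bm H})\bm u
+\frac{\kappa}{24}\sum_i(\bm z_i^\top\bm u)^4.
\]
Put $Q(\bm t)=\sum(\bm w_i^\top\bm t)^4$. Integrating out $\bm u_1$, we find that minus the
log-density of $\bm u_2$ is, up to a constant and to the same accuracy,
\begin{equation}\label{dens}
\zeta_0\bm k_2^\top\bm u_2+\frac12\bm u_2^\top\bm K\bm u_2+\frac{\kappa}{24}Q(\bm u_2),\qquad
\bm K=\bm I+\wh{\bm H}_{22}-\bm H_{21}\bm H_{12}+\frac\kappa2\bm N_v .
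\end{equation}
Here $\bm k_2$ is the second block of $\bm k$. Minimizing $P$ over the first block gives
\begin{gather*}
\mathcal{L}(\bm t)\doteq\frac12\bm t^\top\bm J\bm t+\frac{\kappa}{24}Q(\bm t)
-\frac{\mu^2\|\bm t\|^4}{4n},\qquad \wt\zeta\doteq\wh\zeta+\frac{\mu\|\bm t\|^2}{n},\\
\bm J=\bm K-\frac\kappa2\bm N_v-\mu(\wh\zeta-\zeta_0^2)\bm I-\zeta_0\bm H'_{22}
-\frac2n\bm k_2\bm k_2^\top.
\end{gather*}
Substitution in (\ref{St}) yields
\begin{equation}\label{Sexp}
S_j\doteq\bm t^\top\bm A_j\bm t+\kappa_jQ(\bm t)-\mu_j\|\bm t\|^4/n,\qquad
\bm A_j=\omega(\wh\zeta)^{-\eta_j}\bm J^{1+\eta_j}.
\end{equation}

By (\ref{moments}), to order $h^2$,
\begin{gather*}
\Es\wh\zeta=-\mu p/n,\qquad \Es\zeta_0^2=2/n,\qquad \Es\zeta_0\bm H'=4\bm I/(n\psi),\\
\Es\wh{\bm H}_{22}=-\kappa(\bm N_v+\bm N_w)/2,\qquad \Es\bm H_{21}\bm H_{12}=\phi\bm N_v.
\end{gather*}
The matrix $\bm H_0=\bm H_{22}-\tau\zeta_0\bm I$ is uncorrelated with $\zeta_0$, and
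\begin{gather*}
\Es\tr\bm H_0^2=U_0,\qquad \Es\,\bd^\top\bm H_0^2\bd=U_1,\qquad
\Es\{(\tr\bm H_0)^{2-l}(\bd^\top\bm H_0\bd)^l\}=V_l .
\end{gather*}
Put $\bm D_j=\bm A_j-\bm K$. To order $h$,
\begin{equation}\label{first}
\bm A_j-\bm I=-(\mu-\tau)\zeta_0\bm I+(1+\eta_j)\bm H_0,\qquad
\bm D_j=-\mu\zeta_0\bm I+\eta_j\bm H_0.
\end{equation}
To order $h^2$ we have $\Es\{\bm J-\omega(\wh\zeta)\bm I\}=\bm\Theta$, and hence
\begin{equation}\label{second}
\begin{aligned}
\Es\bm K&=\bm I-\tfrac12\kappa\bm N_w-\phi\bm N_v,\\
\Es\bm D_j&=-\tfrac12\kappa\bm N_v+\{\mu^2(p+2)-6/\psi\}\bm I/n+\eta_j\bm\Theta
+\tfrac12\eta_j(\eta_j+1)\Es\bm H_0^2 .
\end{aligned}
\end{equation}

\paragraph{Step 4: the coefficients}
As functions of $x>0$, $\Psi_1$ and $\Psi_2$ are distribution functions of finite signed measures.
They are determined by their Laplace transforms. By a radial change of variable, these transforms
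are the coefficients of $h$ and $h^2$ in the integral of $\mathrm{e}^{-\theta S_j/2}$ against the
density of $\bm t$. Put $T=1/(1+\theta)$. The transform of $G_{r+2k,\lambda}$ is
$T^{k+r/2}\mathrm{e}^{\Delta\lambda/2}$. So we must show that the expected relative correction to
$T^{r/2}\mathrm{e}^{\Delta\lambda/2}$ is $b_j(T)$. It is the sum of three contributions.

First keep only the quadratic terms of (\ref{dens}) and (\ref{Sexp}). With
$\bm\Sigma=\bm A_j^{1/2}\bm K^{-1}\bm A_j^{1/2}-\bm I$, the Gaussian integral gives the relative factor
\[
\mathrm{e}^{\ell}=\det(\bm I-\Delta\bm\Sigma)^{-1/2}
\exp\bigl[\tfrac12\Delta\{\bd^\top\bm A_j^{1/2}(\bm I-\Delta\bm\Sigma)^{-1}\bm A_j^{1/2}\bd-\lambda\}\bigr].
\]
Expanding,
\begin{align*}
2\ell\doteq{}&\Delta\{\tr\bm D_j-\tr(\bm H_{22}\bm D_j)+\bd^\top(\bm A_j-\bm I)\bd\}\\
&+\Delta^2\{\tfrac12\tr\bm D_j^2+\bd^\top\bm D_j\bd+T\bd^\top\bm D_j^2\bd\}.
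\end{align*}
The contribution is $\Es\ell+\Es\ell^2/2$. The value of $\Es\ell$ is given by (\ref{second}) and
the following consequences of (\ref{first}):
\[
\Es\tr(\bm H_{22}\bm D_j)\doteq-2\mu\tau r/n+\eta_jU_0,\qquad
\Es\bm D_j^2\doteq2\mu^2\bm I/n+\eta_j^2\Es\bm H_0^2.
\]
Again by (\ref{first}),
\[
\frac{\Es\ell^2}{2}\doteq\frac{\Delta^2}{8}\Bigl[\frac2n\{\mu r+\lambda(\mu T-\tau)\}^2
+\eta_j^2V_0+2\eta_j(1+\eta_jT)V_1+(1+\eta_jT)^2V_2\Bigr].
\]

Second, the linear term of (\ref{dens}) shifts $\bd$ by $-\zeta_0\bm k_2$. Its first-order effect
is odd, and so are its products with the terms in (\ref{first}). Since
$\Es(\zeta_0^2\bm k_2\bm k_2^\top)=2\nu\bm I/n+O(n^{-2})$, its second-order effect is
\[
\nu(r\Delta+\lambda\Delta^2)/n.
\]
The term $O(n^{-2})$ multiplies second derivatives of $G_{r,\lambda}(x)$ in $\bd$, which are
bounded, so it joins the remainder in (\ref{rem}).

Third, the quartic terms are of order $h^2$ and act linearly. Weighting $N(\bd,\bm I)$ by
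$\mathrm{e}^{-\theta\|\bm t\|^2/2}$ gives $N(T\bd,T\bm I)$. Allowing for the normalizing constant of
(\ref{dens}), they contribute
\begin{align*}
&-\frac{\kappa}{24}\{\Delta^4Q_2+6\Delta^2TQ_1+3(T^2-1)Q_0\}
+\frac{\kappa_j\Delta T}{2}(3Q_0+6TQ_1+T^2Q_2)\\
&\qquad-\frac{\mu_j\Delta T}{2n}\{r(r+2)+2(r+2)\lambda T+\lambda^2T^2\}.
\end{align*}

Add the three contributions and use $2\mu^2+2\nu-6/\psi=8/(\alpha^2\psi)$. For $j=1$ the sum is
(\ref{b1}). The terms in $\eta_j$, $\eta_j^2$, $\kappa_j-\kappa_1$ and $\mu_j-\mu_1$ are the four
lines of (\ref{bj}). Together with (\ref{rem}), this proves Theorem~\ref{T1}. \qed

\medskip
Finally, the proof applies unchanged when $x>0$ is replaced by $x+h^2f(\wh\zeta)$, where $f$ and
its derivatives are bounded near zero. Indeed, $\wh\zeta$ is fixed by the conditioning, is regular,
vanishes at $h=0$, and is invariant under both symmetries of Step~2. The only change in (\ref{rem})
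is the additional term $h^2f(0)g_{r,\lambda}(x)$. Since $\wh\alpha=\alpha(1+\wh\zeta)^{1/2}$, this
covers both versions of the critical value (\ref{crit}).

\end{document}
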